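# Counting Penalty Evaluations for the Extended Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov's smooth reformulations of the extended linear complementarity problem (XLCP) see its polyhedral constraint only through an exterior penalty. We ask how many evaluations of the penalty and its gradient are needed to solve a feasible XLCP with $n$ complementary pairs, when all other computation is free. Suppose that, for every translate of the polyhedron, all Karush-Kuhn-Tucker points of the associated bilinear program are solutions. This covers the copositive and the X-row-sufficient problems. We show that $O(n\log(2n\kappa R/\varepsilon))$ evaluations of the squared distance penalty then yield an $\varepsilon$-solution, where $R$ is a known bound on some feasible point and $\kappa$ is a condition number. The square of this number suffices for any convex penalty with 1-Lipschitz gradient. For integer data, an exact solution takes a number of evaluations polynomial in $n$ and the bit length of the entries, however many facets there are. For the squared distance penalty, we also prove that $2^{\Omega(n)}$ evaluations can be necessary if the hypothesis holds only for the given polyhedron, or if it is placed on the unconstrained Fischer-Burmeister reformulation instead of the bilinear program.

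**Keywords:** complementarity problems, bilinear program, exterior penalty, oracle complexity

## 1. Introduction

Given real $m\times n$ matrices $M,N$ and a polyhedron $\mathcal P=\{u\in\Re^m\mid Gu\ge g\}$, the extended linear complementarity problem (XLCP) of Mangasarian and Pang [13] asks for $z=(x,y)\in\Re^{2n}$ with

$$Mx-Ny\in\mathcal P,\qquad z\ge0,\qquad \langle x,y\rangle=0. \tag{1}$$

We put $A:=G[M,\,-N]$ and write the first constraint as $z\in\mathcal F:=\{z\mid Az\ge g\}$. We always assume that $\mathcal F$ meets $[0,R]^{2n}$ for a known $R\ge1$. The solutions of (1) are the points of value zero in the bilinear program (BLP)

$$\text{minimize}\quad \psi(z):=\langle x,y\rangle\qquad\text{subject to}\quad z\in\mathcal F,\ z\ge0. \tag{2}$$

Call a reformulation *exact* if all its Karush-Kuhn-Tucker (KKT) points solve the XLCP. The BLP is exact when $MN^\top$ is copositive on the dual of the recession cone of $\mathcal P$ [13], under Gowda's X-row-sufficiency [8], and under Solodov's sign condition [17, Theorem 1(ii)]. None of these conditions changes when $\mathcal P$ is translated. Each therefore implies the following property.

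**(E)** For every $q\in\Re^m$, the BLP with $\mathcal P+q$ in place of $\mathcal P$ is exact.

For the classical linear complementarity problem, (E) is row sufficiency [5].

Solodov [17] replaced (2) by the minimization, over the orthant or the whole space, of a complementarity function plus an exterior penalty $p$ for $\mathcal F$. Related reformulations appear in [1]. A first-order method for Solodov's reformulations learns about $M$, $N$ and $\mathcal P$ only from $p$ and $\nabla p$. How many evaluations of the penalty does it take to solve the XLCP?

The question belongs to the extended problem, because $\mathcal P$ may have exponentially many facets. One can always solve $2^n$ convex feasibility problems, one for each complementarity pattern. For explicit data, there are methods with bounds polynomial in $1/\varepsilon$ [21] or, for sufficient matrices, in condition measures that can be exponentially large [12, 6]. We know of no earlier bound under (E) that is polynomial in $n$, logarithmic in both accuracy and conditioning, and independent of the number of facets.

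In this paper we prove such a bound. Our starting point is that the proofs of parts (i) and (ii) of [17, Theorem 1] never use complementary slackness for the constraint $z\in\mathcal F$. We show that the KKT system without this one equation can be solved approximately, for *every* feasible XLCP, with $O(n\log(2nR/\varepsilon))$ evaluations of the squared distance penalty. The square of this number suffices for Solodov's penalty, suitably scaled. Under (E), the resulting point is an approximate solution.

For the squared distance penalty, we also show that two natural alternatives to (E) require exponentially many evaluations. One is exactness of the BLP for the given $\mathcal P$ only. The other is exactness of the unconstrained Fischer-Burmeister reformulation for all translates.

We count only evaluations, as in the information-based theory of convex programming [14] and in the result of Chen, Li and Yannakakis on contractions [4]. Our method solves nonconvex subproblems between evaluations, and we do not claim that it runs in polynomial time. For the time complexity of KKT points of explicit quadratic programs, see [7].

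Section 2 relates (E) to the weakened KKT system. Section 3 gives the method and the upper bounds, Section 4 the lower bounds, and Section 5 some closing comments.

We now fix the notation. Let $d:=2n$. Norms are Euclidean. The recession cone of $\mathcal F$ and its dual are

$$\mathcal K=\{\Delta\mid A\Delta\ge0\},\qquad \mathcal K^*=\{A^\top\mu\mid\mu\ge0\}.$$

A penalty $p$ is *admissible* if it is convex and nonnegative, vanishes exactly on $\mathcal F$, and has a 1-Lipschitz gradient. Two examples are

$$p_{\mathcal F}(z):=\tfrac12\operatorname{dist}(z,\mathcal F)^2,\qquad p_G(z):=\tfrac1{2\Lambda^2}\|(g-Az)_+\|^2,\quad \Lambda\ge\max\{1,\|A\|\}.$$

Up to scaling, the second is the penalty of [17]. An *evaluation* at $z$ returns $p(z)$ and $\nabla p(z)$. Our algorithms have no other access to $M,N,\mathcal P$.

Put $r:=\sqrt{2p}$. Since $0\le p(z-\nabla p(z))\le p(z)-\frac12\|\nabla p(z)\|^2$, the function $r$ is 1-Lipschitz. Moreover,

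$$r(z+\Delta)\le r(z)\qquad\text{for all } z\in\Re^d,\ \Delta\in\mathcal K, \tag{3}$$

because a finite convex function that is bounded above on a ray is nonincreasing in that direction from every point [16, Theorem 8.6].

An *$\varepsilon$-solution* is a point $z\ge0$ with $r(z)\le\varepsilon$ and $\min\{x_j,y_j\}\le\varepsilon$ for all $j$. Throughout, $0<\varepsilon\le1$, and the constants in $O(\cdot)$ are absolute.

## 2. Weak KKT Points of the Bilinear Program

A feasible $z$ is a KKT point of (2) if, for some $\lambda,\mu\ge0$,

$$\nabla\psi(z)-\lambda=A^\top\mu,\qquad\langle\lambda,z\rangle=0,\qquad\langle\mu,Az-g\rangle=0.$$

We discard the last equation. Call $z\ge0$ an *$\varepsilon$-weak KKT point* if $r(z)\le\varepsilon$ and there is $\lambda\ge0$ with

$$\langle\lambda,z\rangle=0,\qquad\operatorname{dist}(\nabla\psi(z)-\lambda,\mathcal K^*)\le\varepsilon.$$

The next lemma shows that under (E) the discarded equation is not needed. The first part of its proof is the usual sign argument for row sufficiency; compare [5, 8].

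**LEMMA 1** *Suppose that (E) holds. There is $\kappa\ge1$, depending only on $\mathcal K$, such that for all $z,\lambda\ge0$ with $\langle\lambda,z\rangle=0$,*

$$\max_j\,\min\{x_j,y_j\}\le\kappa\operatorname{dist}(\nabla\psi(z)-\lambda,\mathcal K^*). \tag{4}$$

*If the entries of $A$ are integers of absolute value at most $2^L$, where $L\ge1$, one can take $\log\kappa=O(n(L+\log n))$.*

**Proof:** For $\sigma\in\{-1,1\}^n$, consider the orthant

$$S_\sigma:=\{(a,b)\in\Re^{2n}\mid\sigma_ja_j\ge0,\ \sigma_jb_j\ge0\text{ for all }j\}.$$

We first show that no $(a,b)\in\mathcal K^*\cap S_\sigma$ has $a_j>0$ and $b_j>0$ for some $j$.

Suppose that $(a,b)=A^\top\mu$, with $\mu\ge0$, is such a vector. Put $z=(x,y):=(b_+,a_+)$ and $\lambda:=\nabla\psi(z)-(a,b)$. Then $\lambda\ge0$, $\langle\lambda,z\rangle=0$ and $\psi(z)>0$. The function $\langle G^\top\mu,\cdot\rangle$ is bounded below on $\mathcal P$, so it has a minimizer $u$ there. Let $q:=Mx-Ny-u$. On the feasible set of the BLP for $\mathcal P+q$, the point $z$ minimizes both $\langle(a,b),\cdot\rangle$ and $\langle\lambda,\cdot\rangle$. Hence it minimizes $\langle\nabla\psi(z),\cdot\rangle$ and is a KKT point, contrary to (E).

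Next, for every $\sigma$ and every $j$ with $\sigma_j=1$, the system

$$\Delta\in\mathcal K,\qquad-\Delta\in S_\sigma,\qquad\Delta x_j+\Delta y_j=-1 \tag{5}$$

has a solution $\Delta=(\Delta x,\Delta y)$. Otherwise $\Delta x_j+\Delta y_j\ge0$ on $\mathcal K\cap(-S_\sigma)$. Farkas' lemma would then give $(e_j,e_j)\in\mathcal K^*-S_\sigma$, where $e_j$ is the $j$th unit vector. This produces a vector of the kind just excluded.

Choose one solution of each of the finitely many systems (5), and let $\kappa\ge1$ bound their norms. For integer data, choose vertices. Cramer's rule bounds their entries by $d!\,2^{Ld}$.

Now let $z,\lambda$ be as in the statement, and put $w=(a,b):=\nabla\psi(z)-\lambda$. If $x_j,y_j>0$, then $(a_j,b_j)=(y_j,x_j)$. If exactly one of them is positive, then $a_jb_j=0$. If both vanish, then $a_j,b_j\le0$. Hence $w\in S_\sigma$ for some $\sigma$.

If $\min\{x_j,y_j\}>0$, then $\sigma_j=1$. For the chosen solution of (5) and every $w'\in\mathcal K^*$,

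$$\min\{x_j,y_j\}\le-\langle w,\Delta\rangle\le\langle w'-w,\Delta\rangle\le\kappa\|w'-w\|.$$

This proves (4). ∎

## 3. An Inner Approximation Method

We use Grünbaum's theorem [10] in the following form. A closed half-space whose interior does not contain the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

One consequence is the center of gravity method of Levin and Newman (see [14]). Given a convex body $Y$ and numbers $\theta>0$ and $0<V\le\operatorname{vol}Y$, it uses $O(1+\log(\operatorname{vol}Y/V))$ evaluations. It either finds a point of $Y$ with $r\le\theta$, or certifies that these points have volume less than $V$. Indeed, if $r(c)>\theta$ at the current centroid $c$, all such points satisfy $\langle\nabla p(c),z-c\rangle\le0$.

For a convex body $C\subset\Re^d$ and $z\in\operatorname{int}C$, define

$$(C-z)^\circ:=\{u\mid\langle u,z'-z\rangle\le1\text{ for all }z'\in C\},\qquad\beta_C(z):=\log\operatorname{vol}(C-z)^\circ.$$

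This is the universal barrier of Nesterov and Nemirovskii [15]. We need only two of its classical properties.

**LEMMA 2** *The function $\beta_C$ tends to $+\infty$ at the boundary of $C$. It is differentiable on $\operatorname{int}C$, and $\nabla\beta_C(z)$ is $d+1$ times the centroid of $(C-z)^\circ$.*

**Proof:** The polar contains the ball of radius $1/\operatorname{diam}C$ about the origin, and a point of norm $1/\operatorname{dist}(z,\partial C)$. This gives the first assertion.

Let $h_C$ be the support function of $C$. In polar coordinates,

$$\operatorname{vol}(C-z)^\circ=\frac1d\int_{\|\theta\|=1}\bigl(h_C(\theta)-\langle\theta,z\rangle\bigr)^{-d}\,d\theta.$$

The gradient of this expression is

$$\int_{\|\theta\|=1}\theta\,\bigl(h_C(\theta)-\langle\theta,z\rangle\bigr)^{-d-1}\,d\theta=(d+1)\int_{(C-z)^\circ}u\,du.$$

Dividing by the volume completes the proof. ∎

The next lemma supplies the step of our method.

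**LEMMA 3** *Let $z,c\in\Re^d$, $D\ge1$ and $0<\theta<\theta'\le1$ be given, with $r(z)\le\theta$. One can either find $z'$ with*

$$r(z')\le\theta',\qquad\langle c,z'-z\rangle\ge1,\qquad\|z'-z\|\le D+1, \tag{6}$$

*or certify that*

$$\langle c,\Delta\rangle\le2\qquad\text{for all }\Delta\in\mathcal K\text{ with }\|\Delta\|\le D. \tag{7}$$

*This takes one evaluation if $p=p_{\mathcal F}$, and $O\bigl(d\log\frac{2D}{\theta'-\theta}\bigr)$ evaluations for any admissible penalty.*

**Proof:** If (7) fails for some $\Delta$, then by (3) the point $\hat z:=z+\Delta$ satisfies

$$r(\hat z)\le\theta,\qquad\langle c,\hat z-z\rangle>2,\qquad\|\hat z-z\|\le D. \tag{8}$$

For a general penalty, let $Y$ be the set defined by the last two inequalities in (6). Let $V$ be half the volume of a ball of radius $\theta'-\theta$. If (8) holds, then half of the ball of this radius about $\hat z$ satisfies (6). Thus (7) holds if $\operatorname{vol}Y<V$. Otherwise, the center of gravity method on $Y$, with level $\theta'$, either finds $z'$ or certifies (7).

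For $p_{\mathcal F}$, evaluate at $\zeta:=z+D^2c/2$. This gives the projection $\zeta-\nabla p_{\mathcal F}(\zeta)$ of $\zeta$ onto $\mathcal F$, and hence its projection $\tilde z$ onto the neighborhood $\{r\le\theta\}$ of $\mathcal F$. Over this neighborhood, $\tilde z$ minimizes

$$\|\cdot-z\|^2/D^2-\langle c,\cdot-z\rangle.$$

If (8) holds, the minimum is below $-1$, so that

$$\tau:=\langle c,\tilde z-z\rangle\ge1+\|\tilde z-z\|^2/D^2.$$

We test this inequality. If it fails, (7) holds. If it holds, then $z':=z+(\tilde z-z)/\tau$ lies between $z$ and $\tilde z$ and satisfies (6). ∎

Like simplicial decomposition [19], our method enlarges an inner approximation one point at a time. The barrier places the next query direction at the centroid of a polar body, so that the new point removes a fixed fraction of that body.

Set

$$\rho:=\frac1{n(R+1)^2},\qquad D:=\frac{2(d+1)}{\rho\varepsilon},\qquad\theta_i:=\varepsilon\,\frac{i+1}{i+2}.$$

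**Algorithm.** Use the center of gravity method to find $\bar z\in[0,R+1]^d$ with $r(\bar z)\le\varepsilon/4$. Let $C_0$ be the ball of radius $\varepsilon/4$ about $\bar z$. For $i=0,1,\dots$, proceed as follows.

1. Let $z^i$ minimize $\Phi_i:=\rho\psi+\beta_{C_i}$ over $\{z\in\operatorname{int}C_i\mid z\ge0\}$. Let $c^i$ be the centroid of $(C_i-z^i)^\circ$.
2. Apply Lemma 3 to $z^i,c^i,D,\theta_i,\theta_{i+1}$. If (7) is certified, return $z^i$.
3. Otherwise, put $C_{i+1}:=\operatorname{conv}(C_i\cup\{z'\})$.

Steps 1 and 3 use no evaluations. The following theorem does not assume (E).

**THEOREM 1** *Let $\ell:=\log(2nR/\varepsilon)$. For every XLCP with a feasible point in $[0,R]^{2n}$, the Algorithm returns an $\varepsilon$-weak KKT point after $O(n\ell)$ iterations. It uses $O(n\ell)$ evaluations if $p=p_{\mathcal F}$, and $O(n^2\ell^2)$ evaluations for any admissible penalty.*

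**Proof:** The points of $[0,R+1]^d$ with $r\le\varepsilon/4$ include a cube of side $\varepsilon/(4\sqrt d)$. Hence $\bar z$ is found with $O(n\ell)$ evaluations.

By induction, $r\le\theta_i$ on $C_i$, because the sublevel sets of $r$ are convex. Also,

$$\operatorname{diam}C_i\le(i+1)(D+1). \tag{9}$$

The feasible set in Step 1 contains $\bar z$, and Lemma 2 shows that the minimum is attained.

We first check the output. By Lemma 2, optimality in Step 1 gives $\lambda\ge0$ with $\langle\lambda,z^i\rangle=0$ and

$$w:=\nabla\psi(z^i)-\lambda=-\frac{d+1}{\rho}\,c^i.$$

If (7) holds, then

$$\operatorname{dist}(w,\mathcal K^*)=\max\{-\langle w,\Delta\rangle\mid\Delta\in\mathcal K,\ \|\Delta\|\le1\}\le\frac{d+1}{\rho}\cdot\frac2D=\varepsilon.$$

Thus $z^i$ is an $\varepsilon$-weak KKT point.

If the Algorithm continues, then

$$(C_{i+1}-z^i)^\circ=(C_i-z^i)^\circ\cap\{u\mid\langle u,z'-z^i\rangle\le1\}.$$

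By (6), the centroid $c^i$ is not interior to this half-space. Grünbaum's theorem gives

$$\Phi_{i+1}(z^{i+1})\le\Phi_{i+1}(z^i)\le\Phi_i(z^i)+\log(1-1/e)\le\Phi_i(z^i)-\tfrac25.$$

Let $V_d$ be the volume of the unit ball. Since $\rho\psi(\bar z)\le1$,

$$\Phi_0(z^0)\le1+\log V_d+d\log(4/\varepsilon).$$

On the other hand, (9) and $\psi(z^i)\ge0$ give

$$\Phi_i(z^i)\ge\log V_d-d\log\bigl((i+1)(D+1)\bigr).$$

Therefore, if iteration $i$ is reached,

$$\tfrac25\,i\le1+d\log\frac{4(i+1)(D+1)}{\varepsilon}.$$

Since $d\log(i+1)\le d\log(5d)+(i+1)/5$, we obtain $i=O(n\ell)$.

Finally, $\theta_{i+1}-\theta_i=\varepsilon/((i+2)(i+3))$. By Lemma 3, each iteration costs one evaluation of $p_{\mathcal F}$, or $O(n\ell)$ evaluations of a general admissible penalty. ∎

We can now state the main result.

**THEOREM 2** *Suppose that the XLCP has a feasible point in $[0,R]^{2n}$ and satisfies (E). Let $\kappa$ be as in Lemma 1, and put $\ell_\kappa:=\log(2n\kappa R/\varepsilon)$. Without knowing $\kappa$, one can find an $\varepsilon$-solution with*

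*(i) $O(n\ell_\kappa)$ evaluations if $p=p_{\mathcal F}$;*

*(ii) $O(n^2\ell_\kappa^2)$ evaluations for any admissible penalty.*

**Proof:** Run the Algorithm with the tolerances $\varepsilon_s:=(\varepsilon/(2nR))^{2^s}$, $s=0,1,\dots$, until its output has $\min\{x_j,y_j\}\le\varepsilon$ for all $j$. By Lemma 1, this happens at the latest when $\varepsilon_s\le\varepsilon/\kappa$. The last run therefore has $\log(1/\varepsilon_s)\le2\ell_\kappa$. The bounds of Theorem 1 grow geometrically with $s$, so their sum has the order of the last one. ∎

**COROLLARY 1** *Suppose that the XLCP is feasible and satisfies (E). Let the entries of $A$ and $g$ be integers of absolute value at most $2^L$, where $L\ge1$ is known, and let the rows of $(A,g)$ be distinct. Then an exact solution can be found with a number of evaluations of $\frac12\|(g-Az)_+\|^2$, or of $p_{\mathcal F}$, that is polynomial in $n$ and $L$.*

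**Proof:** Put $L':=n(L+\log n)$. There are at most $2^{(L+2)(d+1)}$ rows, so we know a bound $\Lambda=2^{O(L')}$ on $\|A\|$. Cramer's rule gives $R=2^{O(L')}$, and Lemma 1 gives $\kappa=2^{O(L')}$.

Let $z$ be an $\varepsilon$-solution. Let $Z$ contain, for each pair, the index of a coordinate of $z$ that is at most $\varepsilon$. Then $z$ violates each inequality of the system

$$Az'\ge g,\qquad z'\ge0,\qquad z'_Z\le0 \tag{10}$$

by at most $\Lambda\varepsilon$.

If (10) were infeasible, a basic Farkas certificate would combine at most $d+1$ of its inequalities into $0\ge1$, with multipliers at most $2^{O(L')}$. Substituting $z$ would give $1\le2^{O(L')}\varepsilon$. Hence (10) is feasible for a suitable $\varepsilon$ with $\log(1/\varepsilon)=O(L')$. Theorem 2 finds the corresponding $Z$ with polynomially many evaluations.

Every solution of (10) solves the XLCP. At a rational point outside $\mathcal F$, the gradient of either penalty is a rational vector of polynomial size that strictly separates the point from $\mathcal F$. Given such a separation oracle and a bound on the encoding length of each inequality, a point of a nonempty rational polyhedron can be found with polynomially many calls [9, Section 6.4]. We apply this result to (10). ∎

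**Remark.** Global minimization in Step 1 is not essential. The proof of Theorem 1 works for any KKT point $z^i$ of that bound constrained subproblem with $\Phi_i(z^i)\le\Phi_i(z^{i-1})$, where $z^{-1}:=\bar z$.

## 4. Exponential Lower Bounds

In this section the oracle is $p_{\mathcal F}$, so an evaluation is equivalent to a projection onto $\mathcal F$. Any polyhedron in $\Re^{2n}$ can serve as $\mathcal F$: take $Mx-Ny=(x,y)$ and $\mathcal P=\mathcal F$. All instances below have integer descriptions with $O(n)$ bits per entry, and have a solution in $[0,2]^{2n}$.

We begin with the unconstrained reformulation of [17, Section 4],

$$\min_{z\in\Re^{2n}}\ p(z)+\psi_{FB}(z),\qquad\psi_{FB}(z):=\frac12\sum_j\Bigl(\sqrt{x_j^2+y_j^2}-x_j-y_j\Bigr)^2. \tag{11}$$

We hide one complementarity pattern, in the spirit of the lower bounds for convex optimization over the integers; see [2].

**THEOREM 3** *For every $n\ge7$ there is a family of solvable XLCPs with the following properties.*

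*(i) For each member, every translate of $\mathcal P$, and every admissible penalty of the translated problem, the reformulation (11) is exact.*

*(ii) A randomized algorithm that finds a $2^{-n}$-solution of each member with probability at least $1/2$ needs at least $2^{n-2}-1$ evaluations of $p_{\mathcal F}$ in the worst case.*

**Proof:** Number the pairs $0,\dots,n-1$, and let $\zeta$ collect the pairs with $j\ge1$. Put

$$Q:=\{\zeta\in[0,1]^{2n-2}\mid x_j+y_j\ge\tfrac12\text{ for all }j\ge1\}.$$

A *pattern* $\sigma$ selects one coordinate from each of these pairs. Let $f_\sigma(\zeta)$ be the sum of the selected coordinates. For distinct patterns, $f_\sigma+f_\tau\ge\frac12$ on $Q$. Thus the caps $Q\cap\{f_\sigma<\frac14\}$ are disjoint.

Let $Q_\emptyset$ be $Q$ with all caps removed, and let $Q_\sigma$ be $Q$ with all caps except that of $\sigma$ removed. The point $o:=(\frac12,\dots,\frac12)$ is interior to all these polytopes. For any of them, say $Q'$, define

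$$\mathcal F(Q'):=\{z\mid y_0\le1,\ \zeta\in o+(1-y_0)(Q'-o)\}.$$

The family consists of the $2^{n-1}$ sets $\mathcal F(Q_\sigma)$. To obtain a solution, set $x_0$, $y_0$ and the coordinates selected by $\sigma$ to zero, and all others to one.

To prove (i), write $Q_\sigma=\{\zeta\mid\langle c_l,\zeta-o\rangle\ge-1\text{ for all }l\}$. Since $Q_\sigma$ is bounded, $\mathcal F(Q_\sigma)$ is defined by the inequalities $\langle c_l,\zeta-o\rangle-y_0\ge-1$. Hence every nonzero element of $\mathcal K^*$ has a zero $x_0$-component and a negative $y_0$-component.

At a stationary point of (11), for any translate, (3) gives $\nabla\psi_{FB}(z)=-\nabla p(z)\in\mathcal K^*$. Each of the two partial derivatives of $\psi_{FB}$ in a pair vanishes precisely when that pair is nonnegative and complementary. Therefore $\nabla\psi_{FB}(z)=\nabla p(z)=0$, and $z$ is a solution.

To prove (ii), fix a query point. We claim that its projection onto $\mathcal F(Q_\sigma)$ differs from its projection onto $\mathcal F(Q_\emptyset)$ for at most one $\sigma$. Otherwise, two different sets $\mathcal F(Q_\sigma)\setminus\mathcal F(Q_\emptyset)$ contain points strictly closer to the query than $\mathcal F(Q_\emptyset)$ is. These sets are disjoint and relatively open in the convex set $\mathcal F(Q)$. The segment between the two points must therefore meet $\mathcal F(Q_\emptyset)$, at a strictly closer point. This is impossible.

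An $\varepsilon$-solution with $\varepsilon=2^{-n}$ determines $\sigma$. Indeed, its projection onto $\mathcal F(Q_\sigma)$ has $y_0\ge-\varepsilon$, so its own part $\zeta$ is within $(1+\sqrt n)\varepsilon$ of $Q_\sigma$. Thus $f_\tau(\zeta)\ge\frac14-2n\varepsilon>n\varepsilon$ for all $\tau\ne\sigma$. On the other hand, a pattern selecting a smaller coordinate of each pair has sum at most $n\varepsilon$.

Now run a deterministic algorithm with $k$ evaluations against $\mathcal F(Q_\emptyset)$. At most $k$ members of the family would change an answer, and the output is correct for at most one member. Its success probability on a uniformly random member is at most $(k+1)/2^{n-1}$. Averaging over the random choices of a randomized algorithm proves (ii). ∎

We next show that exactness of the BLP for a single polyhedron does not suffice. We hide a long valley in a function of two variables, a device used in lower bounds for local minimization [18, 11].

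Let $J$ be a large power of two, and let $U:=[0,1]^2$. Choose *heights* $\eta_0,\dots,\eta_J$ among the multiples of $J^{-2}$ in $[\frac14,\frac34]$, with $\eta_l=\frac12$ for $l\le J/4$. Define

$$\pi\Bigl(\frac{l+\theta}J\Bigr):=\eta_l+(\eta_{l+1}-\eta_l)(3\theta^2-2\theta^3),\qquad0\le l<J,\quad0\le\theta\le1.$$

For $u=(\xi,\eta)\in U$, put $\omega:=\eta-\pi(\xi)$, $B(\omega):=(1-J^4\omega^2)_+^2$, and

$$h(u):=\tfrac12+\xi\bigl(1-2B(\omega)\bigr)+(\tfrac14-\xi)_+^2\,\omega^2.$$

Then $|\pi'|\le J$, $|h|\le2$, and $\nabla h$ has Lipschitz constant $O(J^6)$. We call the set $\{|\omega|<J^{-2}\}$ the *valley*. Note that

$$h(u)<\tfrac18\quad\Longrightarrow\quad\xi>\tfrac38\ \text{ and }u\text{ lies in the valley}. \tag{12}$$

**LEMMA 4** *Let $J$ be sufficiently large. If $h(u)\ge-\frac18$, then $\langle\nabla h(u),u'-u\rangle<-J^{-4}$ for some $u'\in U$.*

**Proof:** Suppose that there is no such $u'$. The partial derivatives are

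$$h_\eta=8J^4\xi\omega(1-J^4\omega^2)_++2(\tfrac14-\xi)_+^2\omega,$$

$$h_\xi=1-2B(\omega)-2(\tfrac14-\xi)_+\omega^2-\pi'(\xi)h_\eta.$$

Both terms of $h_\eta$ are nonnegative multiples of $\omega$. Testing $u'=(\xi,0)$ when $\omega>0$, and $u'=(\xi,1)$ when $\omega<0$, gives $|h_\eta|\le4J^{-4}$.

If $|\omega|\le J^{-2}/4$, then $B(\omega)\ge\frac78$ and $h_\xi\le-\frac12$. Testing $u'=(1,\eta)$ gives $\xi\ge1-2J^{-4}$. Then $h(u)\le\frac12-\frac34\xi<-\frac18$, a contradiction.

If $|\omega|>J^{-2}/4$, the second term of $h_\eta$ gives $(\frac14-\xi)_+\le3/J$, so $\xi\ge\frac18$. The first term then gives $(1-J^4\omega^2)_+\le16J^{-6}$. Hence $h_\xi\ge\frac12$, and $u'=(0,\eta)$ yields a contradiction. ∎

To transfer $h$ to an XLCP, we use the folding representation of the square function; compare [3, 20].

**THEOREM 4** *Let $n\equiv1\pmod{26}$ be sufficiently large, and put $J:=2^{(n-1)/26}$. There is a family of solvable XLCPs with the following properties.*

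*(i) The BLP of each member is exact.*

*(ii) Every randomized algorithm making fewer than $J/16$ evaluations of $p_{\mathcal F}$ has, on some member, probability less than $2/J$ of finding a $2^{-n}$-solution.*

**Proof:** *Construction.* Let $T:=(n-1)/2$, so that $2^{-T}=J^{-13}$. The family has one member for each choice of heights. Put

$$H(u):=\|u\|^2+J^{-8}h(u).$$

For large $J$, this function is strongly convex with modulus 1 and has a 3-Lipschitz gradient. Let $\varphi$ be the maximum of its tangent planes at the nodes $c\in U\cap2^{-T}\mathbb Z^2$.

At $u$, the plane of node $c$ lies below $H$ by an amount between $\frac12\|u-c\|^2$ and $\frac32\|u-c\|^2$. Comparison with a nearest node gives

$$0\le H(u)-\varphi(u)\le4^{-T},\qquad\|u-c\|\le2\cdot2^{-T}\ \text{ for every node }c\text{ active at }u. \tag{13}$$

The XLCP has a pair $(x_0,y_0)$ and pairs $(x^a_j,y^a_j)$ for $a=1,2$ and $j=1,\dots,T$. Let $\mathcal A$ be the affine space on which $x_0=1$ and, for some reals $s^a_0,\dots,s^a_T$,

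$$x^a_j=s^a_j+2^{-j}+s^a_{j-1},\qquad y^a_j=s^a_j+2^{-j}-s^a_{j-1}.$$

The $s^a_j$ are affine functions of $z\in\mathcal A$. So are

$$u:=(s^1_0,s^2_0),\qquad v:=(s^1_T,s^2_T),\qquad t:=y_0+\sum_{a=1}^2\sum_{j=1}^T\bigl(2^{1-j}s^a_j+4^{-j}\bigr).$$

The sum of the products telescopes:

$$\psi(z)=t+\|v\|^2-\|u\|^2\qquad\text{on }\mathcal A. \tag{14}$$

We take

$$\mathcal F:=\{z\in\mathcal A\mid u\in U,\ t\ge\varphi(u)\}.$$

For $u\in U$, let $z(u)\in\mathcal A$ be given by $y_0=0$ and $s^a_j=|s^a_{j-1}|-2^{-j}$. This point is nonnegative and complementary, and $|s^a_j|\le2^{-j}$. By (14), its value of $t$ lies between $\|u\|^2-2\cdot4^{-T}$ and $\|u\|^2$. For $u=(1,\pi(1))$ we have $h(u)=-\frac12$, so $z(u)$ is a solution.

*Proof of (i).* Suppose that $z$ is a KKT point with $\psi(z)>0$. By (14), $\psi$ is convex on the slice of $\mathcal A$ where $u$ is fixed. Hence $\Delta^1:=z(u)-z$ satisfies

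$$\langle\nabla\psi(z),\Delta^1\rangle\le-\psi(z)<0.$$

This direction respects all constraints except possibly $t\ge\varphi(u)$. It follows that $t=\varphi(u)$.

Convexity also shows that $z$ minimizes $\psi$ over the feasible points of its slice. Raising $y_0$ in $z(u)$ until the point is feasible gives a competitor, and so

$$0<\psi(z)=\varphi(u)-\|u\|^2+\|v\|^2\le\bigl(\varphi(u)-\|u\|^2+2\cdot4^{-T}\bigr)_+.$$

Consequently $\|v\|^2\le2\cdot4^{-T}$ and $J^{-8}h(u)>-2\cdot4^{-T}$. In particular, Lemma 4 applies and provides a point $u'$.

Define a direction $\Delta^2$ parallel to $\mathcal A$ by $\Delta u:=u'-u$, $\Delta y_0:=0$ and, suppressing the index $a$,

$$\Delta s_j:=\begin{cases}\dfrac{x_j-y_j}{x_j+y_j}\,\Delta s_{j-1}&\text{if }x_j+y_j>0,\\[2mm]|\Delta s_{j-1}|&\text{if }x_j=y_j=0.\end{cases}$$

In the first case, $(\Delta x_j,\Delta y_j)$ is a multiple of $(x_j,-y_j)$. In the second, it is nonnegative. Thus $\Delta^2$ respects the active bounds, and $\langle\nabla\psi(z),\Delta^2\rangle=0$.

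Also $\|\Delta v\|\le\|\Delta u\|\le\sqrt2$. Differentiating (14) gives

$$\Delta t=2\langle u,\Delta u\rangle-2\langle v,\Delta v\rangle\ge2\langle u,\Delta u\rangle-4J^{-13}.$$

By (13) and Lemma 4, the directional derivative of $\varphi$ satisfies

$$\varphi'(u;\Delta u)\le\langle\nabla H(u),\Delta u\rangle+9J^{-13}\le2\langle u,\Delta u\rangle-J^{-12}+9J^{-13}.$$

Hence $\Delta t>\varphi'(u;\Delta u)$. For small $\alpha>0$, the vector $\Delta^2+\alpha\Delta^1$ is therefore a feasible descent direction. This contradicts the KKT conditions.

*Proof of (ii).* We first show that an evaluation reveals only local information about $h$. Let $\bar{\mathcal F}$ be defined like $\mathcal F$, with $\|u\|^2$ in place of $\varphi(u)$. This convex set does not depend on the heights. On $U$ we have $|\varphi(u)-\|u\|^2|\le\gamma:=3J^{-8}$.

Project a query point onto $\mathcal F$ and onto $\bar{\mathcal F}$, and let $u$ and $\bar u$ be the corresponding points of $U$. The midpoint of the two projections has coordinates $u_m,t_m$ with

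$$t_m\ge\|u_m\|^2+\tfrac14\|u-\bar u\|^2-\tfrac12\gamma.$$

If $\|u-\bar u\|^2\ge6\gamma$, this midpoint belongs to both sets. It is also strictly closer to the query than one of the two projections, which is impossible. Hence $\|u-\bar u\|<5J^{-4}$.

Call the set of points of $U$ within $J^{-3}$ of $\bar u$ the *disc* of the query. Suppose that the functions $h$ of two members agree on this disc. By (13), their functions $\varphi$ agree within $5J^{-4}$ of $\bar u$. The projection for one member is then a local, and hence global, minimizer of the distance for the other. Thus the answer is determined by the query and the restriction of $h$ to its disc. We may give the algorithm this whole restriction.

We treat the output as one further query. Suppose that it is an $\varepsilon$-solution with $\varepsilon=2^{-n}$, and consider its projection onto $\mathcal F$. There, the minimum of every pair has absolute value at most $2\varepsilon$. Since

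$$\min\{x^a_j,y^a_j\}=s^a_j+2^{-j}-|s^a_{j-1}|,$$

each $s^a_j$ differs from its value at $z(u)$ by at most $2j\varepsilon$. Also $y_0\le2\varepsilon$. Hence $\varphi(u)\le t\le\|u\|^2+18\varepsilon$, and (13) gives $h(u)<\frac18$. By (12), the disc of the output contains a point of the valley with $\xi>\frac38$.

Now fix a deterministic algorithm, and choose the heights $\eta_l$, $l>J/4$, independently and uniformly. There are at most $J/16$ discs. Call the $i$th disc, $i\ge1$, *late* if its center has

$$\xi>\tfrac14+(2i-\tfrac12)/J.$$

By the preceding paragraph, success requires some late disc to meet the valley.

Consider a modified run in which every late disc is answered with the function $\frac12+\xi$, and all other discs are answered correctly. If the answers become inconsistent, let the algorithm continue by any fixed rule. The real and modified runs choose the same discs up to and including the first late disc that meets the valley.

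The answer to the $i$th disc of the modified run depends only on heights of index at most $J/4+2i$. By induction, the position of that disc depends only on heights of index at most $J/4+2i-2$.

Suppose that this disc is late, with center $(\xi,\eta)$. Then $\pi(\xi)$ is a convex combination of two heights of larger index, one of which has weight at least $\frac12$. The disc can meet the valley only if $|\eta-\pi(\xi)|\le3J^{-2}$. Given all other heights, this permits at most 13 of the more than $J^2/2$ values of that height.

The success probability is therefore at most $(J/16)(26/J^2)<2/J$. Averaging extends the bound to randomized algorithms. ∎

## 5. Concluding Remarks

For every feasible XLCP, the KKT system of the bilinear program without complementary slackness for $\mathcal P$ can be solved approximately with a nearly linear number of projections. The full system can require exponentially many, even when all its solutions solve the XLCP. Exactness conditions for the BLP that involve only $M$, $N$ and the recession cone of $\mathcal P$ make the omitted equation unnecessary. They therefore give a polynomial bound on the number of evaluations, which exactness alone does not.

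We have not shown that the bounds of Theorem 2 are optimal, and our lower bounds concern only the squared distance penalty. It also remains open whether the work between evaluations can be made polynomial under (E). A positive answer would cover linear complementarity problems with P-matrices.
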